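# Neural Fitting: Among Residual Criteria, Only Least Squares Is Free of Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear anti-Hebbian neuron fits a hyperplane without spurious local minima, but it is sensitive to outliers. Its robust nonlinear versions can have several stable solutions. We study this conflict for all lower semicontinuous functionals of the residual distribution, a class that includes median and trimmed criteria. The analysis concerns data distributions rather than finite samples, and local minima need not be strict.

We first show that a criterion which is continuous on Gaussian residuals, and has no spurious minimum on any zero-mean data of finite variance, is a function of the residual variance alone. Second, for isotropic Gaussian inliers, any positive fraction of suitably chosen outliers makes a hyperplane perpendicular to the true one a local minimum. Third, if a one-unit criterion may also use the length of the input, the largest fraction of isotropic inliers that can be replaced without this failure is asymptotic to $1/n$ in dimension $n$. The linear rule on normalized inputs already attains this value. Finally, for noiseless Gaussian inliers and outliers displaced independently along the normal, the best activation function has threshold exactly $1/3$.

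## 1 Introduction

The Total Least Squares (TLS) hyperplane is orthogonal to the direction of smallest variance. A linear neuron can find this direction by anti-Hebbian learning, a method known as Minor Component Analysis (MCA); see (Xu et al, 1992). Every local minimum of the variance on the unit sphere is global, so a descent method cannot be caught in an inferior one.

Oja and Wang (1996) replaced the squared residual by a function that grows more slowly. Their neuron resisted outliers, but its limit could depend on the initial weights. This raises the question whether a better nonlinearity could give robustness and keep the good behavior of the linear rule.

The same question arises for least median of squares (Rousseeuw, 1984), for orthogonal regression with robust scales (Zamar, 1989; Maronna, 2005), and for projection pursuit (Huber, 1985). All of these choose a direction by optimizing a functional of the projected distribution.

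The earlier results known to us treat particular classes of methods.

- For least absolute distances, critical points have been located under conditions on the data (Zhu et al, 2018; Maunu et al, 2019).
- Trager et al (2020) showed that the absence of spurious minima in low-rank approximation can be destroyed by perturbing the quadratic loss. Related rigidity phenomena occur in the theory of tight immersions (Kuiper, 1970).
- An outlier fraction near $1/n$ limits monotone affine equivariant M-estimators (Maronna, 1976). It is also the fraction handled for hyperplanes by the algorithms of (Hardt and Moitra, 2013).
- Filtering methods tolerate a constant fraction of outliers in Gaussian data (Diakonikolas et al, 2016; Lai et al, 2016), but they do not descend on a criterion of the residual.

Here we treat all residual criteria together. The method is to construct a compact family of data distributions that reproduces its own residual distributions under small rotations of the weight vector. Every criterion then has a local minimum on some member of the family.

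The criteria are defined in Section 2, and the main theorems are stated in Section 3. Section 4 solves a Gaussian version of the outlier example of Oja and Wang. The proofs are in the Appendix.

## 2 Nonlinear MCA and general fitting criteria

Let the input $x\in\mathbb R^n$ have zero mean and finite covariance. For a unit weight vector $w$, the residual is $y=w^Tx$. Nonlinear MCA minimizes

$$J(w)=E\{f(w^Tx)\}. \tag{1}$$

With the activation function $g=f'$, its averaged learning equation on the unit sphere is

$$dw/dt=-E\{g(y)(x-yw)\}. \tag{2}$$

We say that distributions converge if they converge weakly and their second moments converge. A family is relatively compact in this sense if its squared norms are uniformly integrable.

A *residual criterion* is a lower semicontinuous function $\Psi$, with values in $(-\infty,\infty]$, on the zero-mean distributions of finite variance. We write $\Psi(y)$ for its value at the distribution of $y$, and put

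$$J(w)=\Psi(w^Tx). \tag{3}$$

This includes (1) for every continuous $f\ge -C(1+y^2)$. It also includes the lower median of $|y|$, trimmed means of $y^2$, and M-estimates of scale.

Two wider classes will be used, again assuming only lower semicontinuity.

- A *$K$-unit criterion* is a function of the joint distribution of $W^Tx$, where $W$ is an $n\times K$ matrix with orthonormal columns. Further parameters in a compact set, such as the weights of later layers, are covered by minimizing over them, if the objective is jointly lower semicontinuous.
- A *length-aware criterion* is a function of the joint distribution of $(w^Tx,\|x\|)$. It may normalize, clip or discard long inputs.

A local minimum need not be strict. This convention is unavoidable, since a criterion may be constant on all poor fits. A local minimum that is not global is called *spurious*.

In the outlier models, the inlier distribution $P$ is supported on the hyperplane with normal $\theta=e_n$. A *false fit* is a weight vector orthogonal to $\theta$, or a matrix with $W^T\theta=0$. The data distribution $\mu$ has a fraction $p$ of *replaced* points if its total variation distance from $P$ is at most $p$. It has a fraction $p$ of *added* points if $\mu\ge(1-p)P$, which is a special case.

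The letters $G,G_1,G_2,\dots$ denote independent standard Gaussian variables or vectors.

## 3 Local minima of the criteria

The first result characterizes least squares by the absence of spurious minima.

**Theorem 1.** Fix $n\ge2$. Let $\Psi$ be a residual criterion, and assume that $h(v)=\Psi(\sqrt v\,G)$ is finite and continuous for $v>0$. The following are equivalent.

(i) For every zero-mean input in $\mathbb R^n$ with finite covariance, $J$ has no spurious minimum.

(ii) For every residual $y$,

$$\Psi(y)=h(E\{y^2\}), \tag{4}$$

and $h$ has no spurious minimum on any compact interval of $[0,\infty)$.

Thus a criterion satisfying (i) cannot prefer a residual that vanishes on 99 percent of the data to a Gaussian residual of the same variance.

For (1), with $f$ continuous and of at most quadratic growth, (i) holds exactly when $f$ is a polynomial of degree at most two. Indeed, taking mixtures in (4) shows that $h$ is affine. Then $f(y)-h(y^2)$ has zero mean under every zero-mean two-point distribution, so it is linear.

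Theorem 1 allows arbitrary data. The next result shows that the difficulty is already present close to a perfect fit.

**Theorem 2.** Let $P$ be standard Gaussian on $\theta^\perp$, let $0<p<1$, and let $1\le K\le n-1$. For every $K$-unit criterion there are data with identity covariance and a fraction $p$ of replaced points, for which a false fit minimizes $J$ over the whole set

$$\|W^T\theta\|\le \frac{p^{3/2}}{6\sqrt K}. \tag{5}$$

For $K=1$, the outliers can be added points, the input coordinates can be independent, and the set (5) can be enlarged to $|w^T\theta|\le p/3$.

For one unit, the false fit is therefore at least as good as all but a fraction $2e^{-np^2/18}$ of all hyperplanes.

A standard defense against outliers is to limit the influence of long inputs. The following theorem determines how much this can achieve.

**Theorem 3.** Let $n\ge3$. Let $P$ be spherically symmetric within $\theta^\perp$, with finite covariance and no atom at zero.

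(a) Suppose $1/(n-1)<p<1$. For every length-aware criterion there are data with a fraction $p$ of replaced points, and with the same distribution of $\|x\|$ as the inliers, for which a false fit minimizes $J$ over a spherical cap centered at it. The radius of the cap is positive and depends only on $p$.

(b) Suppose $p<1/3$, and let $J(w)=E\{(w^Tx)^2/\|x\|^2\}$, with $0/0=0$. For any data with a fraction $p$ of replaced points, every local minimum is global, and its angle $\alpha$ to $\theta$ satisfies

$$\sin^2\alpha\le\frac{(n-1)p}{1-\sqrt{3p}}. \tag{6}$$

Let $p^*(\Psi)$ be the infimum of the replaced fractions at which a false fit can be a local minimum. Taking the supremum over all length-aware criteria, Theorem 3 gives

$$\frac{1-\sqrt{3/(n-1)}}{n-1}\;\le\;\sup_\Psi p^*(\Psi)\;\le\;\frac1{n-1}. \tag{7}$$

The lower bound comes from linear MCA on normalized inputs. In this sense no nonlinearity improves on the linear neuron, even by a constant factor, as $n$ grows. By contrast, the *global* minimum of the median criterion is the true hyperplane for every $p<1/2$.

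Theorems 2 and 3(a) also give false fits when independent isotropic Gaussian noise is added to the inputs. The distribution seen by the criterion after adding noise is a continuous function of the one seen before, so the theorems apply to the composed criterion.

## 4 An example: outliers along the normal

In the example of (Oja and Wang, 1996), only the coordinate normal to the line contains outliers. We consider a Gaussian version in any dimension $n\ge2$:

$$x=(G_1,\dots,G_{n-1},z),\qquad \Pr(z\ne0)\le p, \tag{8}$$

where $z$ is independent of the other coordinates. The data in Theorem 2 may also be contaminated within the hyperplane, so that theorem does not apply to (8).

Let $H_j$ be the monic Hermite polynomials for the standard Gaussian weight. Assume $E\{f(G)^2\}<\infty$, and write $f=\sum_j f_jH_j$. For bounded $z$ and $m=w^T\theta\in(-1,1)$, Mehler's formula gives

$$J(w)=\sum_j f_j\,E\{H_j(z)\}\,m^j. \tag{9}$$

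### 4.1 Sigmoidal activation functions

Let $z=\pm r$ with probability $p/2$ each, and $z=0$ otherwise. Suppose $g$ is odd, nondecreasing, nonconstant and of at most linear growth. Then $f_2=\frac12E\{Gg(G)\}>0$, and

$$J=f_0+f_2(pr^2-1)m^2+O(m^4).$$

The false fits become local minima as soon as $pr^2>1$. This is the same outlier distance at which the linear rule fails.

### 4.2 The best activation function

A redescending activation function can remove the dependence on the outlier distance.

**Theorem 4.** Consider the model (8) and the criterion (1).

(a) Let $p<1/3$ and $f(y)=6y^2-y^4$. For every $z$ with finite fourth moment, the only local minima are $\pm\theta$. Equation (2) converges to one of them whenever initially $w^T\theta\ne0$.

(b) Let $p>1/3$. For every $f$ with $E\{f(G)^2\}<\infty$, there is a bounded symmetric $z$ for which every false fit is a local minimum.

The criterion in (a) is a version of the fourth-order contrast used in source separation (Delfosse and Loubaton, 1995). Part (b) shows that its threshold cannot be improved by any fixed activation function in this class.

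## 5 Conclusion

The loss of uniqueness seen in nonlinear MCA reflects a general fact. Under the continuity assumptions of Theorem 1, every residual criterion that uses more than the variance has a spurious minimum on some data. For one unit and isotropic inliers, access to the input length protects against false fits only up to a replaced fraction of about $1/n$. Beyond it, a descent method needs a suitable starting point, restarts, or assumptions on the outliers such as (8).

The unfavorable data depend on the criterion. We have not determined how often a random start is attracted to the false fits of Theorems 2 and 3. The threshold for length-aware criteria with several units, or with added points only, is also left open.

## 6 Appendix

Theorems 1, 2 and 3(a) rest on one observation. Write $\mu_w$ for the distribution seen by the criterion when the data have distribution $\mu$ and the weights are $w$.

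**Lemma A1.** Let $\mathcal D$ be a nonempty compact family of data distributions, and let $U$ be a set of weights containing $w_0$. Suppose that for every $\mu\in\mathcal D$ and $w\in U$ there is $\mu'\in\mathcal D$ with $\mu_w=\mu'_{w_0}$. Then for every criterion there is $\mu\in\mathcal D$ for which $w_0$ minimizes $J$ over $U$.

*Proof.* By lower semicontinuity, some $\mu\in\mathcal D$ minimizes $\Psi(\mu_{w_0})$. For $w\in U$ we then have $\Psi(\mu_w)=\Psi(\mu'_{w_0})\ge\Psi(\mu_{w_0})$. ∎

### 6.1 Proof of Theorem 1

The first lemma uses the central limit theorem, which Huber (1985) applied in a related way to subadditive projection indices.

**Lemma A2.** Assume (i). Let $S\ge0$ be integrable, and suppose

$$E\{Z\mid S\}=0,\qquad E\{Z^2\mid S\}=S.$$

Assume that the conditional distribution of $Z$ is weakly continuous on the support of $S$. Then $\Psi(\sqrt S\,G)\le\Psi(Z)$.

*Proof.* Given $S$, let $Z_0,Z_1,\dots$ be independent copies of $Z$. For $\rho>0$, consider the finite sums

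$$Y=\sum_{i\ge1}a_iZ_i+b\sqrt S\,G,\qquad \sum a_i^2+b^2=1,\qquad |a_i|\le\rho. \tag{10}$$

Their squares are uniformly integrable. To see this, split $Z_i$ into the conditionally centered truncation of $Z_i$ at level $M$ and a remainder. The weighted sum of the first parts has fourth moment at most $3(2M)^4$. The weighted sum of the remainders has second moment at most $E\{Z^2;|Z|>M\}$.

Let $\mathcal N_\rho$ be the weak closure of the joint distributions of $(S,Y)$. For each member form the input

$$x=(Y,\ Z_0,\ \sqrt S\,G_3,\dots,\sqrt S\,G_n),$$

with coordinates independent given $S$. This construction is continuous, so the inputs form a compact family.

If $Y$ has the form (10) and $|w_2|\le\rho$, then $w^Tx$ has the same form. By continuity, the distribution of $(S,w^Tx)$ lies in $\mathcal N_\rho$ for every member of the closure as well. Lemma A1 gives an input, with first coordinate $Y_\rho$, for which $e_1$ is a local minimum. By (i),

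$$\Psi(Y_\rho)=J(e_1)\le J(e_2)=\Psi(Z).$$

As $\rho\to0$, every sequence of sums (10) converges in distribution to $\sqrt S\,G$, by Lindeberg's theorem applied conditionally on $S$. The same follows for $Y_\rho$, and all these variables have variance $E\{S\}$. Lower semicontinuity completes the proof. ∎

Taking $S$ constant gives, for every residual,

$$\Psi(y)\ge h(E\{y^2\}). \tag{11}$$

We prove the opposite inequality first for Gaussian scale mixtures.

**Lemma A3.** Assume (i). If $S$ takes values in a compact interval of $(0,\infty)$, then $\Psi(\sqrt S\,G)\le h(E\{S\})$.

*Proof.* Put $v=E\{S\}$, and choose $0<a<v<b$ with $a\le S\le b$. Let $V_k=\sqrt v\,G_1\cdots G_k$. Lemma A2, applied to the pair $(V_k^2,V_k)$, gives $\Psi(V_{k+1})\le\Psi(V_k)$. Hence $\Psi(V_k)\le h(v)$ for all $k$.

Since $E|G|<1$, the event $A=\{V_k^2\le a\}$ has probability tending to one. Therefore, for large $k$,

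$$a'=E\{V_k^2\mid A\}\le a,\qquad b'=E\{V_k^2\mid A^c\}\ge\frac{v-a}{\Pr(A^c)}\ge b.$$

Given $S$, draw $Z$ from the distribution of $V_k$ conditioned on $A^c$ with probability $(S-a')/(b'-a')$. Otherwise draw it from the distribution conditioned on $A$. Then $Z$ is conditionally symmetric and $E\{Z^2\mid S\}=S$.

The first choice has overall probability $(v-a')/(b'-a')=\Pr(A^c)$, so $Z$ has the distribution of $V_k$. Lemma A2 gives $\Psi(\sqrt S\,G)\le\Psi(V_k)\le h(v)$. ∎

General residuals are reduced to scale mixtures by means of their Stein kernels (Stein, 1986).

**Lemma A4.** Assume (i). Let $Y=X+\sigma G_1$, where $\sigma>0$ and $X$ is independent of $G_1$, has zero mean and takes finitely many values. Then $\Psi(Y)\le h(E\{Y^2\})$.

*Proof.* Let $q$ be the density of $Y$, and let $\gamma_\sigma$ be that of $\sigma G_1$. The function $k(t)=E\{X;X>t\}$ is bounded, nonnegative, and zero outside the convex hull of the values of $X$. Put

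$$\tau=\sigma^2+(k*\gamma_\sigma)/q.$$

Integration by parts gives

$$E\{Y\varphi(Y)\}=E\{\tau(Y)\varphi'(Y)\} \tag{12}$$

for smooth Lipschitz $\varphi$. In particular, $E\{\tau(Y)\}=E\{Y^2\}$.

Unless it vanishes, $\tau-\sigma^2$ is a ratio of Laplace transforms of two positive measures with compact support. It is bounded, because the measure in the denominator has atoms at both ends of the convex hull. All derivatives of the logarithms of these transforms are bounded. Hence $a=\sqrt\tau$ is bounded above and away from zero, and has bounded derivatives of every order.

For small $s\ge0$ put $c=\sqrt{1-s^2}$. Let $T_s$ map the distribution of a variable $Y'$ to that of $cY'+s\,a(Y')G$. Denote the Wasserstein distance of order one by $d$, and the distribution of $Y$ by $\nu$. We need two estimates.

*Contraction.* Use the same $G$ for two starting points $y,y'$. Their distance is multiplied by $|c+s\ell G|$, where $\ell$ is a difference quotient of $a$. Uniformly in bounded $\ell$, we have $E|c+s\ell G|=c+O(s^4)$. Thus, for small $s$,

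$$d(T_s\nu',T_s\nu)\le(1-s^2/3)\,d(\nu',\nu). \tag{13}$$

*Approximate invariance.* Let $\varphi$ be smooth with bounded derivatives and $|\varphi'|\le1$. Fix $G$, and put

$$u(y)=(c-1)y+sGa(y),\qquad \epsilon=s(1+|G|).$$

We claim that

$$\int q\,\Big[\varphi(y+u)-\varphi-u\varphi'-\tfrac12u^2\varphi''\Big]dy=O(\epsilon^3), \tag{14}$$

with a constant independent of $\varphi$ and $G$.

If $\epsilon$ is below a small constant, then $1+tu'\ge1/2$ for $0\le t\le1$. The Taylor remainder is a weighted average of the integrals $\int qu^3\varphi'''(y+tu)\,dy$. Integrating by parts twice leaves only $\varphi'$, and gives (14) because $q$ is a Schwartz function.

For larger $\epsilon$, the increment of $\varphi$ and the linear term contribute $O(\epsilon)$. The quadratic term contributes $O(\epsilon^2)$ after one integration by parts. So (14) holds in this case too.

Now average over $G$. The linear and quadratic terms together give

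$$(c-1)E\{Y\varphi'(Y)\}+\tfrac12s^2E\{\tau(Y)\varphi''(Y)\}+O(s^4),$$

which is $O(s^4)$ by (12). By the dual formula for $d$,

$$d(T_s\nu,\nu)\le Cs^3. \tag{15}$$

*The compact family.* Choose $M\ge3\sup\tau$ with $M^2\ge E\{Y^4\}$. Let $\mathcal N_\delta$ consist of the zero-mean distributions within distance $\delta$ of $\nu$ whose fourth moment is at most $M^2$. This set is compact.

The map $T_s$ preserves the zero mean. It preserves the moment bound, because the new fourth moment is at most $(c^2M+3s^2\sup\tau)^2$. By (13) and (15), it maps $\mathcal N_\delta$ into itself for all sufficiently small $s$.

For $Y'$ with distribution in $\mathcal N_\delta$, take

$$x=(Y',\ a(Y')G_2,\dots,a(Y')G_n).$$

If $w_1=c$, the residual is distributed as $cY'+s\,a(Y')G$. Lemma A1, assumption (i) and Lemma A3 therefore give a member $Y_\delta$ with

$$\Psi(Y_\delta)\le\Psi(a(Y_\delta)G)\le h(E\{\tau(Y_\delta)\}).$$

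Let $\delta\to0$, and use the lower semicontinuity of $\Psi$ and the continuity of $h$. ∎

The distributions in Lemma A4 are dense, so its inequality extends to every residual of positive variance. Together with (11) this proves (4), the case of zero variance being trivial.

It remains to compare the minima of $J$ and $h$ when (4) holds. Let $\Sigma$ be the input covariance. The function $w^T\Sigma w$ has no local extrema on the sphere other than its global ones. It is therefore a continuous open map onto the interval between the extreme eigenvalues.

Hence $J$ has a spurious minimum exactly when $h$ has one on that interval. Every compact interval of $[0,\infty)$ occurs for some input. This proves both implications of Theorem 1. ∎

### 6.2 Proof of Theorem 2

Put $q=p/2$. Let $B$ equal $1/q$ with probability $q$, and zero otherwise. Let $z_i=\sqrt{B_i}\,G_i$ be independent copies of $\sqrt B\,G$. Let $\mathcal N$ be the closure of the distributions on $\mathbb R^K$ of the finite sums

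$$Y=\sum_{i\ge1}a_iz_i+\Big(I-\sum a_ia_i^T\Big)^{1/2}G,\qquad \sum a_ia_i^T\preceq I,\qquad \|a_i\|\le\rho. \tag{16}$$

These have identity covariance and uniformly bounded fourth moments, so $\mathcal N$ is compact. Take the inputs

$$x=(Y,\ G_{K+1},\dots,G_{n-1},\ z_0)$$

with independent blocks, and let $W_0=(e_1,\dots,e_K)$.

For any $W$, we can write $W^Tx=A^TY+D^TG+az_0$, where $a=W^T\theta$ and $A^TA+D^TD+aa^T=I$. If $\|a\|\le\rho$, this again has the form (16), with the vectors $A^Ta_i$ and $a$. The property passes to the closure. Lemma A1 now gives data for which the false fit $W_0$ minimizes $J$ over $\|W^T\theta\|\le\rho$.

We must bound the fraction of outliers. Given the $B_i$, the vector (16) is Gaussian with covariance $S=I+\sum(B_i-1)a_ia_i^T$, and

$$E\|S-I\|_F^2\le q^{-1}\sum\|a_i\|^4\le K\rho^2/q. \tag{17}$$

The total variation distance between $N(0,S)$ and $N(0,I)$ is at most $2\|S-I\|_F$. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise.

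Thus $Y$ is within $2\rho\sqrt{K/q}$ of a standard Gaussian, and the bound passes to weak limits. For the value of $\rho$ in (5), it is at most $p/2$. Since $z_0=0$ with probability $1-p/2$, the data are within $p$ of $P$.

Now let $K=1$ and $\rho=p/3$. The absolutely continuous part of the distribution of $Y$ has, relative to the standard Gaussian, the density

$$E\big\{S\exp\big[-\tfrac32\log S+\tfrac12y^2(1-1/S)\big];\ S>0\big\}.$$

Since $E\{S\}=1$, we may apply Jensen's inequality with the weight $S$. We have $E\{S-1;S>0\}\ge0$ and $E\{S\log S\}\le\operatorname{Var}S$. By (17), the density is therefore at least

$$\exp(-\tfrac32\operatorname{Var}S)\ge1-p/3.$$

This domination of measures also passes to weak limits. Hence $\mu\ge(1-p/3)(1-p/2)P\ge(1-p)P$. The coordinates are independent by construction. ∎

### 6.3 Proof of Theorem 3

*Part (a).* We take $x=R\omega$, where $R$ has the distribution of the inlier length and $\omega$ is an independent unit vector. The criterion is then a lower semicontinuous function of the distribution of $w^T\omega$. Write

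$$\omega=te_1+\sqrt{1-t^2}\,u,\qquad u\perp e_1,\quad\|u\|=1.$$

For uniform $\omega$, the variable $t$ has the distribution $\pi(dt)=c_n(1-t^2)^{(n-3)/2}dt$, and $u$ has the uniform distribution $\lambda_0$.

For an inlier, $t$ has the distribution $\pi'(dt)=c_{n-1}(1-t^2)^{(n-4)/2}dt$, and $u$ is uniform among the unit vectors orthogonal to both $e_1$ and $\theta$. We have

$$\frac{c_{n-1}}{c_n}=\int\sqrt{1-t^2}\,d\pi'\ge\int(1-t^2)\,d\pi'=\frac{n-2}{n-1}.$$

Put $q=\max(p/2,\,1/(n-1))$, so that $q<p$. It follows that

$$(1-q)\pi\le\pi'. \tag{18}$$

Define a distribution $\lambda$ of $u$ as follows. The coordinate $\theta^Tu$ is zero with probability $1-q$, and otherwise equals $\pm(q(n-1))^{-1/2}$ with a random sign. The remaining part of $u$ has an independent uniform direction. Then $\lambda$ and $\lambda_0$ have the same first and second moments.

Choose $\epsilon>0$ and an even smooth function $\chi$ with compact support in $(-1,1)$ such that

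$$0\le\chi\le1-\epsilon,\qquad (1-q)\int\chi\,d\pi\ge1-p.$$

For all large $n$, Chebyshev's inequality lets us take $\epsilon=p/4$ and $\chi(t)=\chi_0(\sqrt n\,t)$, with one fixed compactly supported $\chi_0$. Only finitely many other $n$ remain for a given $p$. We may thus assume that $\chi$ is supported in $\sqrt n|t|\le T$, with $T$ and $\epsilon$ depending only on $p$.

*The compact family.* Let $\|\phi\|_L$ be the Lipschitz constant of $\phi(t)$ with respect to the variable $\sqrt n\arcsin t$. Consider the even functions $\phi$ with

$$\int\phi\,d\pi=0,\qquad\phi\ge-1,\qquad\|\phi\|_L\le\delta=\frac{\epsilon}{2T+2}. \tag{19}$$

They form a compact set in the uniform norm. Since $|\arcsin t|\le2|t|$ and $\int\sqrt n|t|\,d\pi\le1$, they satisfy $|\phi|\le\epsilon$ on the support of $\chi$. Therefore

$$\mu^\phi(dt,du)=\pi(dt)\big[\chi(t)\lambda(du)+(1+\phi(t)-\chi(t))\lambda_0(du)\big] \tag{20}$$

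is a symmetric probability distribution on the sphere.

Consider the part of the first term in (20) on which $\theta^Tu=0$. Its mass is at least $1-p$, and by (18) it is dominated by the inlier distribution. So all these data have a fraction $p$ of replaced points.

At $w=e_1$, the density of $w^T\omega$ relative to $\pi$ is $1+\phi$. Now let $w=ce_1+se$, where $e\perp e_1$ is a unit vector and $c=\sqrt{1-s^2}$. The relative density becomes $1+M_s\phi+\eta_w$, where

$$M_s\phi(y)=E\{\phi(cy+s\sqrt{1-y^2}\,\zeta)\}.$$

Here $\zeta$ is one coordinate of a vector drawn from $\lambda_0$, and $\eta_w$ is the contribution of the signed measure $\pi\chi(\lambda-\lambda_0)$.

*Contraction.* This step is an instance of contraction under positive curvature; see (Ollivier, 2009). Put $y=\sin\alpha$ and $\kappa=(c^2+s^2\zeta^2)^{1/2}$. The argument of $\phi$ is $\kappa\sin(\alpha+\alpha_0)$, where $\alpha_0$ does not depend on $\alpha$. Its arcsine is a $\kappa$-Lipschitz function of $\alpha$. Since $E\{\zeta^2\}\le1/2$, we obtain

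$$\|M_s\phi\|_L\le E\{\kappa\}\,\|\phi\|_L\le(1-s^2/4)\|\phi\|_L. \tag{21}$$

*Approximate invariance.* Let $F(v,\cdot)$ be the density, relative to $\pi$, of the image of $\chi\pi$ under the map $t\mapsto ct+v\sqrt{(1-t^2)/n}$. With $Z=\sqrt n\,e^Tu$,

$$\eta_w=E_\lambda\{F(sZ,\cdot)\}-E_{\lambda_0}\{F(sZ,\cdot)\}.$$

There are $s_0$ and $C$, depending only on $p$, such that

$$\|\partial_v^3F(v,\cdot)\|_L\le Ce^{Cv^2}\qquad\text{for } s\le s_0,\ |v|\le s\sqrt n. \tag{22}$$

For each fixed $n$ this is immediate. The map is a smooth small perturbation of the identity near the support of $\chi$, and its image stays away from $\pm1$.

For large $n$, use the variable $\xi=\sqrt n\,t$, in which the map is $\xi\mapsto c\xi+v\sqrt{1-\xi^2/n}$. On $|\xi|\le T+1$, its derivative in $\xi$ is at least $1/2$. Its partial derivatives in $(\xi,v)$ of orders one to five are bounded uniformly in $n$.

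The Lebesgue density of the image thus has uniformly bounded derivatives up to order four. It is supported in $|\xi|\le T+|v|\le\sqrt n/2$. On this range, the density $b$ of $\xi$ under $\pi$ satisfies $1/b+|(1/b)'|\le Ce^{C\xi^2}$. Dividing by $b$ gives (22).

Expand $F$ to second order in $v$. The polynomial terms cancel in $\eta_w$, because the first two moments of $Z$ agree under $\lambda$ and $\lambda_0$. Under both distributions, $Z$ is sub-Gaussian with a constant depending only on $p$. After reducing $s_0$, we get

$$\|\eta_w\|_L\le Cs^3. \tag{23}$$

By (21) and (23), we have $\|M_s\phi+\eta_w\|_L\le\delta$ whenever $s\le\min(s_0,\delta/(4C))$. The other conditions in (19) hold because $1+M_s\phi+\eta_w$ is an even probability density. Lemma A1 now proves (a), with the false fit $e_1$.

*Part (b).* The criterion is a quadratic form, so its local minima on the sphere are global. Also $J(\theta)\le p$.

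The data satisfy $\mu\ge(1-\psi)P$ for some $0\le\psi\le1$ with $\int\psi\,dP\le p$. Under $P$, we have $w^Tx/\|x\|=\zeta\sin\alpha$, where $E\{\zeta^2\}=1/(n-1)$ and $E\{\zeta^4\}\le3/(n-1)^2$. The Cauchy–Schwarz inequality gives

$$J(w)\ge\frac{1-\sqrt{3p}}{n-1}\,\sin^2\alpha.$$

At a minimum, $J(w)\le J(\theta)\le p$, which proves (6). ∎

### 6.4 Proof of Theorem 4

*Part (a).* We have $f=3-H_4$ and $H_4(y)=(y^2-3)^2-6$. Hence $J=3-\beta m^4$, where

$$\beta=E\{H_4(z)\}\ge3(1-p)-6p>0.$$

Equation (2) gives $dm/dt=4\beta m^3(1-m^2)$. Both claims follow.

*Part (b).* Let $z=\pm r$ with probability $p/2$ each, and $z=0$ otherwise. The odd terms in (9) vanish. If $f_j=0$ for all even $j\ge2$, then $J$ is constant near $m=0$ and there is nothing to prove.

Otherwise let $j\ge2$ be the first even index with $f_j\ne0$. It is enough to show that

$$E\{H_j(z)\}=(1-p)H_j(0)+pH_j(r) \tag{24}$$

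takes both signs as $r$ varies, for we can then make the leading nonconstant term of (9) positive.

Large $r$ makes (24) positive. If $j\equiv2\pmod4$, then $r=0$ makes it negative. If $j\equiv0\pmod4$, then $H_j(0)>0$, and since $p>1/3$ it suffices to find $r$ with $H_j(r)\le-2H_j(0)$. For $j=4$, take $r=\sqrt3$.

For $j\ge8$ we use Sonin's argument (Szegő, 1975). The function $u=e^{-y^2/4}H_j$ satisfies $u''+Qu=0$ with $Q=j+\frac12-y^2/4$. Hence $u^2+u'^2/Q$ is nondecreasing for $y\ge0$ while $Q>0$. This range contains all the positive zeros of $H_j$.

Let $r$ be the point where $u$ attains its negative minimum between the two largest zeros. Then $u(r)\le-u(0)$. By interlacing, $r$ exceeds the second largest zero of $H_8$, which is greater than 2. Therefore

$$H_j(r)\le-e^{r^2/4}H_j(0)<-2H_j(0).\qquad ∎$$
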